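# Beyond the Quantum OR Lemma: Fast Tests for Formulas and an Exponential Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum OR lemma decides, from one copy of a state, whether one of $m$ non-commuting measurements almost surely accepts the state or all of them almost surely reject it. Its fast version, due to Brandão, Kalev, Li, Lin, Svore and Wu, makes $O(\sqrt m)$ queries and is a basic subroutine of quantum SDP solvers. We ask what happens when OR is replaced by another monotone function $f$. For commuting measurements, one copy and $m$ queries suffice for every $f$, provided that the measurements certifying the answer err with probability at most $1/(3m)$.

For non-commuting measurements this fails by an exponential margin. In the worst case over $f$, one copy tolerates error only $2^{-\Theta(m)}$, and $2^{\Theta(m)}$ queries are needed even without error. The obstruction survives many copies. At error $2^{-\sqrt m}$, we construct yes- and no-ensembles that are exactly identical on $\Omega(\log m/\log\log m)$ copies.

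We also identify the functions that do have a single-copy lemma. Up to polynomial factors, the tolerable error is determined by a trace-norm analogue of Razborov's rank measure. Every monotone formula of size $\ell$ has a fast lemma with $O(\sqrt\ell)$ queries. Majority and undirected connectivity have polynomial lemmas, while directed connectivity and monotone circuits do not. As an application, any min–max formula of size $\ell$ in the expectation values of an unknown state can be estimated to accuracy $\eta$ from $O(\eta^{-2}\log\ell)$ copies with $\tilde O(\eta^{-2}\sqrt\ell)$ queries, in any dimension.

## 1 Introduction

**Motivation.** A quantum SDP solver must repeatedly check whether a Gibbs state violates one of $m$ constraints. The state is expensive, and measuring one constraint may destroy the evidence about another. The quantum OR lemma of Harrow, Lin and Montanaro [HLM17] shows that one copy nevertheless suffices once each test has been amplified. Brandão et al. [BKL+19] implemented the lemma with $O(\sqrt m)$ queries. This is how they reduced the dependence of SDP solving on $m$ and the dimension $n$ from $\sqrt{mn}$ to $\sqrt m+\sqrt n$.

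Their lemma says that Grover search still works when its input bits are replaced by incompatible measurements on a single system. It is natural to ask which other computations survive this replacement. For instance, can one copy reveal whether most of the constraints are violated? To our knowledge, the question has not been studied for general functions.

**The $f$-problem.** Let $f:\{0,1\}^m\to\{0,1\}$ be monotone and non-constant. Call $x\subseteq[m]$ a *1-set* if setting its variables to 1 forces $f=1$. Call $y\subseteq[m]$ a *0-set* if setting its variables to 0 forces $f=0$. Every 1-set meets every 0-set.

**Definition 1.** Let $\Lambda_1,\dots,\Lambda_m$ be projections on a finite-dimensional space. A state $\rho$ is

- a *yes-state at noise $\varepsilon$* if, for some 1-set $x$, $\operatorname{Tr}[\rho\Lambda_i]\ge1-\varepsilon$ for all $i\in x$;
- a *no-state at noise $\varepsilon$* if, for some 0-set $y$, $\operatorname{Tr}[\rho\Lambda_i]\le\varepsilon$ for all $i\in y$.

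The $f$-problem is to decide which case holds, with error probability at most $1/3$.

As in the OR lemma, nothing is promised about the measurements outside the unknown set $x$ or $y$. They are the source of the difficulty. If all $m$ outcomes were nearly certain, the quantum union bound [Gao15] would let us read them one after another.

We study two quantities.

- The *tolerance* $\varepsilon_k(f)$ is the supremum of the $\varepsilon<1/2$ such that, for every list of projections, some measurement on $\rho^{\otimes k}$ solves the problem at noise $\varepsilon$. The measurement may depend arbitrarily on the projections.
- The *query complexity* $Q_k(f)$ is the number of queries needed at noise $0$, given $k$ copies. Here the algorithm accesses the projections only through the controlled version of
$$O_\Lambda=\sum_{i}|i\rangle\langle i|\otimes(I-2\Lambda_i),$$
and all other operations are free.

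For commuting projections, measuring all of them solves every $f$-problem at noise $1/(3m)$, with one copy and $m$ queries. For arbitrary projections, yes-states and no-states at noise $0$ are orthogonal, so one copy distinguishes them perfectly. These facts suggest that inverse-polynomial noise should always be harmless. We show that this holds for formulas and fails in general.

### 1.1 Fast tests for formulas

**Theorem 2** (informal; see Theorem A.2 and Lemma A.3). *If $f$ has a monotone span program of witness size $W$, then one copy and $O(W)$ queries solve the $f$-problem at noise $\Omega(1/W^2)$. For an AND-OR formula with $\ell$ leaves, of any depth, this gives $O(\sqrt\ell)$ queries at noise $\Omega(1/\ell)$.*

The query bound is optimal for every read-once formula [BS04]. The noise bound is optimal already for OR of classical random bits. For level-uniform trees, the number of other gates is also $\tilde O(\sqrt\ell)$ (Remark A.4).

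### 1.2 An exponential barrier

Our main result shows that there is no such lemma for general $f$, even with a growing number of copies.

**Theorem 3** (see Theorem C.1). *There is a constant $c$ with the following property. For all $k,d\ge1$ and $m\ge d\,(2k)^{ck}$, there are a monotone $f$ on $m$ variables, $m$ projections, and two ensembles of pure states such that:*

1. *the first ensemble consists of yes-states at noise $0$;*
2. *the second consists of no-states at noise $2^{-d}$;*
3. *the two ensembles have the same average state on $k$ copies.*

*Consequently $\varepsilon_k(f)\le2^{-d}$ and $Q_k(f)\ge2^{d/2}/9$.*

Every monotone function has a formula with at most $m2^m$ leaves. Theorems 2 and 3 therefore give the following.

**Corollary 4.** *For every fixed $k$,*
$$\min_f\varepsilon_k(f)=2^{-\Theta(m)}\qquad\text{and}\qquad\max_fQ_k(f)=2^{\Theta(m)}.$$
*Moreover, for some $k=\Omega(\log m/\log\log m)$ and some $f$, no measurement on $k$ copies beats a coin toss at noise $2^{-\sqrt m}$, and $Q_k(f)\ge2^{\Omega(\sqrt m)}$.*

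Dimension-free shadow tomography [JHL26, GPS+26] solves every $f$-problem at noise $1/3$ with $O(\log^2m)$ copies. So for noise between $2^{-\sqrt m}$ and $1/(3m)$, the worst-case number of copies is $(\log m)^{\Theta(1)}$, whereas commuting measurements need only one.

### 1.3 Which functions have a single-copy lemma?

Let $\Gamma$ be a finite complex matrix whose rows are labelled by 1-sets and whose columns are labelled by 0-sets. Labels may repeat. Let $\Gamma_i$ be the submatrix of rows and columns whose labels contain $i$. With $\|\cdot\|_1$ denoting the trace norm, define
$$\mu(f)=\sup_{\Gamma\ne0}\frac{\|\Gamma\|_1}{\sum_{i}\|\Gamma_i\|_1}.$$

**Theorem 5** (proved in Appendix D). *For every non-constant monotone $f$,*
$$\frac1{(3m\,\mu(f))^2}\le\varepsilon_1(f)\le\frac3{\mu(f)}\qquad\text{and}\qquad Q_1(f)\ge\frac{\sqrt{\mu(f)}}9 .$$

Thus one copy tolerates inverse-polynomial noise if and only if $\mu(f)$ is polynomially bounded. The table collects our single-copy bounds. In the connectivity problems there is one measurement for each potential edge of an $N$-vertex graph.

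| Function | $\varepsilon_1(f)$ | $Q_1(f)$ |
|---|---|---|
| Formula with $\ell$ leaves | $\Omega(1/\ell)$ | $O(\sqrt\ell)$ |
| At least $r$ out of $m$ | $\Omega\big(\frac1{r(m-r+1)}\big)$ | $\Theta(\sqrt{r(m-r+1)})$ |
| Undirected $st$-connectivity | $\Omega(N^{-3})$ | $O(N^{3/2})$ |
| Directed $st$-connectivity | $N^{-\Theta(\log N)}$ | $N^{\Theta(\log N)}$ |
| An explicit monotone circuit of size $O(m)$ | $\le2^{-m^{\Omega(1)}}$ | $\ge2^{m^{\Omega(1)}}$ |
| Worst case | $2^{-\Theta(m)}$ | $2^{\Theta(m)}$ |

The query lower bound for thresholds is the usual one for classical inputs [BBC+01].

### 1.4 Related works

The fast OR lemma was extended to search and minimum finding by van Apeldoorn and Gilyén [vAG19], and refined in [GSLW19]. Bene Watts and Bostanci [BB24] proposed the broader study of "event learning" and treated OR, event finding, threshold search and averages. These works do not treat nested quantifiers or general monotone functions.

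For a general $f$, the best previous method we know is to estimate all the acceptance probabilities by shadow tomography [Aar18]. At accuracy $\eta$ and with no bound on the dimension, this takes $O(\eta^{-2}\log^2m)$ copies [JHL26, GPS+26]. For measurements given by circuits, $O(\eta^{-2}\log^5m)$ copies suffice in polynomial time [Li26].

Grewal et al. [GPS+26] ask how much non-commutativity costs in copies. Corollary 4 gives an unbounded factor for a one-bit question about a known list of measurements. It does not improve the $\Omega(\eta^{-2}\log m)$ lower bound for shadow tomography itself.

Monotone span programs were introduced in [KW93], and their lower bounds [RPRC16, PR17] use Razborov's rank measure [Raz90]. Jeffery [Jef19] applied such bounds to the space used by a restricted class of "monotone" quantum algorithms. Our lower bounds place no restriction on the algorithm.

### 1.5 Techniques

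**Span programs with operator inputs.** Theorem 2 uses the two-reflection algorithm for span programs [Rei09], analysed in the manner of the effective spectral gap lemma [LMR+11]. Our observation is that the witnesses of a *monotone* program involve only the measurements covered by the promise. The analysis therefore never has to move one projection past another.

**Truncated inclusion–exclusion in superposition.** For Theorem 3 we start from a product of quantum fingerprints [BCWW01]. Their labels come from a linear code in the yes-ensemble and from a coset in the no-ensemble. All amplitudes have low degree in the labels, so $k$ copies cannot detect the coset.

For any yes-label and no-label, the pigeonhole principle finds five sites with the same overlap, and these can be taken from a fixed sparse list of "clauses". We add a superposition over sets of at most $d$ clauses, so that the contributions to the overlap cancel in pairs. Only sets of size exactly $d$ remain unpaired, and expansion makes their total weight exponentially small. The coefficients are inspired by local distributions for expanding constraint systems [BGMT12]. Allowing signed coefficients keeps the clause width constant, which gives the dependence $(2k)^{O(k)}$.

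**Trace norm in place of rank.** The fidelity of two mixtures is the trace norm of their matrix of overlaps. This identity and the minimax theorem, used for state discrimination as in [GW05], give Theorem 5. Our explicit examples adapt the pattern-matrix approach of [She11, RPRC16] and the link between reversible pebbling and Nullstellensatz degree [dRM+20].

### 1.6 Application: min–max formulas of expectation values

Let $E_1,\dots,E_m$ be two-outcome measurements, and let $p_i=\operatorname{Tr}[\rho E_i]$ be arbitrary.

**Corollary 6** (informal; see Corollary E.1). *A formula of $\min$ and $\max$ gates with $\ell\ge2$ leaves in $p_1,\dots,p_m$ can be estimated to accuracy $\eta$ from $O(\eta^{-2}\log\ell)$ copies, with $O(\eta^{-2}\sqrt\ell\log\ell)$ queries. Any quantile of the $p_i$ can be estimated from $O(\eta^{-2}\log m)$ copies.*

For polynomial-size formulas this matches the classical sample complexity of estimating $\max_ip_i$, and saves a factor $\log m$ over dimension-free shadow tomography. It applies, for example, to testing whether a Gibbs state approximately satisfies at least one of many systems of SDP constraints.

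### 1.7 Open questions

- At inverse-polynomial noise, where between $\log m/\log\log m$ and $\log^2m$ does the worst-case number of copies lie?
- Can every single-copy lemma be made fast? That is, is $Q_1(f)\le\operatorname{poly}(m,\mu(f))$? Our only general upper bound on $Q_1$ is the witness size.
- The function in Theorem 3 is chosen by the probabilistic method. Does a natural function need a growing number of copies at inverse-polynomial noise?

**Organization of the appendices.** Appendix A gives the fast test. Appendix B turns indistinguishable ensembles into lower bounds, and Appendix C constructs the ensembles of Theorem 3. Appendix D proves Theorem 5 and the explicit lower bounds. Appendix E treats the application.

## A A fast lemma for monotone span programs

**Definition A.1.** A *monotone span program for $f$ of witness size $W$* consists of a finite-dimensional space $H=\bigoplus_{i=1}^mH_i$, a vector $w_x\in\bigoplus_{i\in x}H_i$ for each 1-set $x$, and a vector $v_y\in\bigoplus_{i\in y}H_i$ for each 0-set $y$, such that for all $x,y$,
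$$\langle v_y|w_x\rangle=1,\qquad\|w_x\|^2\le W,\qquad\|v_y\|^2\le W.$$

By Cauchy–Schwarz, $W\ge1$. It suffices to give vectors for the minimal sets. By rescaling, it also suffices to check that $\max_x\|w_x\|^2\cdot\max_y\|v_y\|^2\le W^2$.

**Theorem A.2.** *Suppose $f$ has a monotone span program of witness size $W$, and let $T\ge1$ be an integer. There is a test that uses one copy and fewer than $T$ queries, and errs with probability at most $4W/T$ at any noise $\varepsilon\le1/(4T^2)$.*

*Proof.* Purify $\rho$ to $\psi$. The test never touches the purifying system. Use an ancilla with space $\mathbb C|0\rangle\oplus H$, and put $\gamma=T^{-1/2}$.

Every vector $|0\rangle+\gamma w_x$ is orthogonal to every vector $|0\rangle-v_y/\gamma$. Let $\Pi$ be any projection on the ancilla that fixes the former and annihilates the latter. Define
$$\Delta=|0\rangle\langle0|\otimes I+\sum_iI_{H_i}\otimes\Lambda_i,\qquad U=(2\Pi-I)(2\Delta-I),\qquad K=\frac1T\sum_{t=0}^{T-1}U^t .$$
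A controlled $U$ costs one query.

> **Algorithm 1.**
> 1. Prepare $\chi=|0\rangle\otimes\psi$ and a clock in the state $T^{-1/2}\sum_{t=0}^{T-1}|t\rangle$.
> 2. Apply $U^t$, controlled on the clock.
> 3. Accept if the clock is found in its initial state.

The acceptance probability is $\|K\chi\|^2$. The rejection probability is $r(\chi)^2$, where $r(\phi)=\|(I-K^\dagger K)^{1/2}\phi\|$ is a seminorm bounded by $\|\phi\|$.

*Yes-states.* Let $x$ be the promised 1-set, and put $\Phi=(|0\rangle+\gamma w_x)\otimes\psi$. Then $\Pi\Phi=\Phi$. Writing $w_{x,i}$ for the component of $w_x$ in $H_i$,
$$\|(I-\Delta)\Phi\|^2=\gamma^2\sum_{i\in x}\|w_{x,i}\|^2\,\|(I-\Lambda_i)\psi\|^2\le\gamma^2W\varepsilon .$$
Hence $\|U\Phi-\Phi\|\le2\gamma\sqrt{W\varepsilon}$, and so $\|U^t\Phi-\Phi\|\le\gamma\sqrt W$ for $t<T$. Since the mean minimizes the mean squared distance,
$$r(\Phi)^2=\frac1T\sum_t\|U^t\Phi-K\Phi\|^2\le\frac1T\sum_t\|U^t\Phi-\Phi\|^2\le\gamma^2W .$$
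Therefore $r(\chi)\le r(\Phi)+\|\chi-\Phi\|\le2\sqrt{W/T}$.

*No-states.* Let $y$ be the promised 0-set, and put $\Phi=(|0\rangle-v_y/\gamma)\otimes\psi$. Now $\Pi\Phi=0$, so $\Delta\Phi=\frac12(I-U^{-1})\Phi$. The product $K(I-U^{-1})$ telescopes to $(U^{T-1}-U^{-1})/T$, which gives
$$\|K\Delta\Phi\|\le\frac{\|\Phi\|}T\le\frac{\sqrt{1+WT}}T\le\sqrt{2W/T}.$$
The promise gives $\|\chi-\Delta\Phi\|\le\sqrt{W\varepsilon}/\gamma\le\frac12\sqrt{W/T}$. Hence $\|K\chi\|\le2\sqrt{W/T}$. ∎

The following witness sizes are known from ordinary query complexity [Rei09, BR12]. We give the programs to show that they are monotone.

**Lemma A.3.** *There are monotone span programs of witness size*

1. *$\sqrt\ell$ for an AND-OR formula with $\ell$ leaves;*
2. *$\sqrt{r(m-r+1)}$ for the function "at least $r$ out of $m$";*
3. *$N^{3/2}/2$ for undirected $st$-connectivity on $N$ vertices.*

*Proof.* (1) Give each leaf its own coordinate, with $w=v=1$. For an OR of subformulas of sizes $\ell_1,\ell_2$, rescale their programs so that $\|w^{(j)}\|^2\le1$ and $\|v^{(j)}\|^2\le\ell_j$. Take $w$ from a satisfied subformula, and take $v=v^{(1)}\oplus v^{(2)}$. Then $\langle v|w\rangle=1$, $\|w\|^2\le1$ and $\|v\|^2\le\ell_1+\ell_2$. For AND, exchange the roles of $w$ and $v$.

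(2) On subsets of $[m]$, consider the kernel
$$\frac1{1+|S\triangle S'|/2}=\int_0^1t^{|S\triangle S'|/2}\,dt .$$
The integrand is a tensor power of a positive semidefinite $2\times2$ matrix, so the kernel is the Gram matrix of unit vectors $g_S$. For $|x|=r$ and $|y|=m-r+1$, put $w_x=\bigoplus_{i\in x}g_{x\setminus\{i\}}$ and $v_y=\bigoplus_{i\in y}g_{[m]\setminus y}$. Each $i\in x\cap y$ contributes $1/|x\cap y|$ to the inner product.

(3) Orient the edges arbitrarily. Let $w_x$ be the signed indicator of a simple $st$-path in $x$. Let $S$ be the set of vertices reachable from $s$ without using $y$, and put $v_y(a,b)=1_S(a)-1_S(b)$. The inner product telescopes to $1$, while $\|w_x\|^2\le N$ and $\|v_y\|^2\le N^2/4$. ∎

**Remark A.4** (gate complexity). Suppose that all gates at level $j$ have the same type and fan-in $b_j\ge2$, so that $H=\bigotimes_j\mathbb C^{b_j}$. Let $u_j$ be the uniform unit vector in $\mathbb C^{b_j}$, and let $u=\bigotimes_ju_j$. Then $H$ is the orthogonal sum of $\mathbb Cu$ and the spaces
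$$H^{(j)}=\mathbb C^{b_1}\otimes\dots\otimes\mathbb C^{b_{j-1}}\otimes u_j^\perp\otimes u_{j+1}\otimes u_{j+2}\otimes\cdots .$$
As witnesses, take rescaled indicators of minimal 1-sets and minimal 0-sets of leaves. Such sets meet in exactly one leaf, and their sizes multiply to $\ell$.

A minimal 1-set has equally many leaves below each child of an AND gate. So $w_x$ is orthogonal to $H^{(j)}$ at AND levels, and likewise $v_y$ is orthogonal to $H^{(j)}$ at OR levels. The number $\kappa=\langle u|w_x\rangle$ does not depend on $x$. We may therefore let $\Pi$ project onto the span of $|0\rangle+\gamma\kappa u$ and the OR-level spaces. After a Fourier transform on each factor, $2\Pi-I$ consists of a sign determined by the last nonzero digit and one two-dimensional reflection. This takes $\operatorname{polylog}\ell$ gates.

## B From indistinguishable ensembles to lower bounds

Fix projections $\Lambda_1,\dots,\Lambda_m$. The *defect* of a unit vector $\psi$ with a 1-set $x$ is $\max_{i\in x}\|(I-\Lambda_i)\psi\|^2$. Its defect with a 0-set $y$ is $\max_{i\in y}\|\Lambda_i\psi\|^2$.

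**Lemma B.1.** *Take a finite ensemble of pure states with 1-sets, and another with 0-sets. Suppose they have the same $k$-copy average, and their expected defects sum to at most $\delta$. Then $\varepsilon_k(f)\le3\delta$ and $Q_k(f)\ge1/(9\sqrt\delta)$.*

*Proof.* For any measurement on $k$ copies, the average errors on the two ensembles sum to $1$. If the measurement solves the problem at noise $\varepsilon$, Markov's inequality gives $1\le2/3+\delta/\varepsilon$. This proves the first bound.

For the second, we claim that if $\|\Lambda\psi\|^2=\nu$, then some projection $\Lambda'$ satisfies $\Lambda'\psi=0$ and $\|\Lambda-\Lambda'\|\le\sqrt\nu$. This is immediate for $\nu\in\{0,1\}$. Otherwise write $\psi=\sqrt\nu\,a+\sqrt{1-\nu}\,b$, with unit vectors $a\in\operatorname{im}\Lambda$ and $b\in\ker\Lambda$. Put $a'=\sqrt{1-\nu}\,a-\sqrt\nu\,b$ and take $\Lambda'=\Lambda-|a\rangle\langle a|+|a'\rangle\langle a'|$.

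Apply the claim to $\Lambda_i$ for $i\in y$, or to $I-\Lambda_i$ for $i\in x$. A state of defect $\nu$ then becomes a noiseless instance for an oracle within $2\sqrt\nu$ of $O_\Lambda$. By the hybrid argument [BBBV97], a $Q$-query algorithm for noise $0$, run with $O_\Lambda$, errs on this state with probability at most $1/3+2Q\sqrt\nu$. With the oracle fixed, the algorithm is a measurement on $k$ copies. Averaging gives $1\le2/3+2Q\sqrt{2\delta}$. ∎

## C Ensembles that agree on $k$ copies

**Theorem C.1.** *There is an absolute constant $c$ such that the following holds for all integers $k,d\ge1$ and $m\ge d(2k)^{ck}$. There are a monotone $f$ on $m$ variables, projections $\Lambda_1,\dots,\Lambda_m$, and finite families of pure states $(\psi_z)_{z\in Z_1}$ and $(\psi_z)_{z\in Z_0}$. The first family consists of yes-states at noise $0$, the second consists of no-states at noise $2^{-d}$, and*
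$$\mathop{\mathbb E}_{z\in Z_1}|\psi_z\rangle\langle\psi_z|^{\otimes k}=\mathop{\mathbb E}_{z\in Z_0}|\psi_z\rangle\langle\psi_z|^{\otimes k}.\tag{C.1}$$

The tolerance bound in Theorem 3 is immediate from this, and the query bound follows from Lemma B.1.

### C.1 Preliminaries

The first two lemmas are standard applications of the probabilistic method.

**Lemma C.2.** *For every $L\ge100$ there are a subgroup $D\subseteq\{\pm1\}^L$ and a coset $D'$ such that:*

1. *every monomial of degree at most $L/100$ has the same average on $D$ and on $D'$;*
2. *$|\langle g,g'\rangle|\le L/2$ for all $g\in D$ and $g'\in D'$.*

*Proof.* Generate $D$ by $\lfloor L/10\rfloor$ uniformly random vectors. There are at most $2^{0.081L}$ nonconstant characters of degree at most $L/100$. Each is trivial on $D$ with probability at most $2^{1-L/10}$. So for some $D$ none is trivial, and then each averages to zero on every coset.

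For a uniformly random $h$, Hoeffding's inequality gives $\Pr[|\langle g,h\rangle|>L/2]\le2e^{-L/8}$ for each $g$. Since $|D|\le2^{L/10}$, some $h$ works for all $g\in D$. Take $D'=hD$. ∎

Let $V$ be a set of $q\ge2$ values. A *clause* on $n$ sites is a pair $(E,a)$ with $E\subseteq[n]$, $|E|=5$ and $a\in V$. Repeated entries in a list of clauses count as different clauses.

**Lemma C.3.** *Let $d\ge1$, $b=(8q)^5$, $n=2000qbd$ and $N=qbn$. There is a list of $N$ clauses such that:*

1. *for every $a\in V$, every set of at least $n/(4q)$ sites contains $E$ for some listed clause $(E,a)$;*
2. *for any $r\le d$ listed clauses, at least $r$ sites lie in exactly one of them.*

*Proof.* For each $a$, choose $bn$ sets $E$ independently and uniformly. Since $n\ge32q$, each lies inside a given set of at least $n/(4q)$ sites with probability at least $(8q)^{-5}=1/b$. So (1) fails with probability at most $q2^ne^{-n}<1/2$.

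The probability that some $r\le d$ clauses cover at most $3r$ sites is at most
$$\sum_{r=1}^d\binom Nr\binom n{3r}\Big(\frac{3r}n\Big)^{5r}\le\sum_{r=1}^d\Big(\frac{9e^4qbr}n\Big)^r\le\sum_{r\ge1}4^{-r}=\frac13 .$$
Suppose $r$ clauses cover at least $3r$ sites, of which $p$ are covered exactly once. Then $5r\ge p+2(3r-p)$, so $p\ge r$. ∎

Now suppose that $V\subseteq[-1,1]$ and $V=-V$. For a multiset $A$ of elements of $V$, define the affine function
$$h_A(t)=\alpha_At+\beta_A=\frac1q\sum_{\zeta\in V}(t-\zeta)\prod_{a\in A}\big(q\,[\zeta=a]-1\big).$$
Write $A+a$ for $A$ with one more copy of $a$.

**Lemma C.4.** *We have $h_\emptyset(t)=t$, $h_{\{a\}}(t)=-a$, and $|\alpha_A|+|\beta_A|\le(2q)^{|A|}$. Moreover,*
$$h_{A+a}(a)=-h_A(a).\tag{C.2}$$

*Proof.* The first two identities follow from $\sum_{\zeta\in V}\zeta=0$. For nonempty $A$, the bound holds because $|\alpha_A|,|\beta_A|\le q^{|A|}$. For (C.2), the term $\zeta=a$ vanishes at $t=a$, and adding $a$ to $A$ multiplies every other term by $-1$. ∎

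### C.2 Proof of Theorem C.1

**Parameters.** Let $s$ be the least positive integer with $2^s\ge2^{49}(200ks+1)^{17}$, so that $s=O(\log2k)$. Put
$$L=200ks,\qquad V=\{\pm(j/L)^s:j=0,1,\dots,L/2\},\qquad q=|V|=L+1 .$$
Every $a\in V$ has $|a|\le2^{-s}$. Take $n$, $N$ and the clauses from Lemma C.3. Take $(D,D')$ of length $L$ and $(G,G')$ of length $n$ from Lemma C.2.

**Labels.** A *site label* is a pair $(g,\sigma)\in\{\pm1\}^L\times\{\pm1\}$. A *label* $z$ assigns a site label $z_j=(g_j,\sigma_j)$ to each $j\in[n]$. Let
$$Z_1=\{z:\text{all }g_j\in D,\ (\sigma_j)_j\in G\},\qquad Z_0=\{z:\text{all }g_j\in D',\ (\sigma_j)_j\in G'\}.$$
Let $u_g=(g/\sqrt L)^{\otimes s}$, which is a unit vector. For $g\in D$ and $g'\in D'$ we have $\langle u_g|u_{g'}\rangle\in V$. Say that $(g,\sigma)$ and $(g',\sigma')$ *clash at $a$* if $\langle u_g|u_{g'}\rangle=a$ and $\sigma\sigma'=-1$.

**The function.** There is one variable $(C,\omega)$ for each clause $C=(E,a)$ and each assignment $\omega$ of site labels to $E$. Since $N=2000\cdot2^{30}q^{12}d$, the number of variables is
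$$N2^{5(L+1)}\le d(2k)^{ck}$$
for an absolute constant $c$. Pad to $m$ with irrelevant variables, whose projections are arbitrary. For $z\in Z_1$ and $z'\in Z_0$, put
$$x_z=\{(C,z|_E):C=(E,a)\text{ is a listed clause}\},$$
$$y_{z'}=\{(C,\omega):C=(E,a),\ \omega_j\text{ and }z'_j\text{ clash at }a\text{ for all }j\in E\}.$$
Let $f=1$ exactly when all variables of some $x_z$ equal $1$. Each $x_z$ is then a 1-set.

To see that $y_{z'}$ is a 0-set, we check that it meets every $x_z$. By Lemma C.2(2), the signs of $z$ and $z'$ differ on at least $n/4$ sites. At least $n/(4q)$ of these sites clash at a common value $a$. Lemma C.3(1) gives a clause $C=(E,a)$ among them, and $(C,z|_E)\in x_z\cap y_{z'}$.

**The states.** Each site carries the space $(\mathbb C^L)^{\otimes s}\oplus\mathbb C|\bot\rangle$. Define
$$\phi_A(g,\sigma)=\sigma^{[\alpha_A<0]}\sqrt{|\alpha_A|}\;u_g+\sigma^{[\beta_A<0]}\sqrt{|\beta_A|}\;|\bot\rangle .$$
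Its squared norm is $|\alpha_A|+|\beta_A|$, whatever the site label. If $(g,\sigma)$ and $(g',\sigma')$ clash at $a$, then
$$\langle\phi_A(g,\sigma)|\phi_A(g',\sigma')\rangle=\alpha_Aa+\beta_A=h_A(a).\tag{C.3}$$

For a set $S$ of clauses, let $A_j(S)$ be the multiset of values of the clauses in $S$ that contain site $j$. With one more register holding $S$, define
$$\Psi_z=\sum_{|S|\le d}|S\rangle\otimes\bigotimes_{j=1}^n\phi_{A_j(S)}(z_j),\qquad\psi_z=\Psi_z/\|\Psi_z\|.$$
The norm $\|\Psi_z\|$ does not depend on $z$. It is at least $1$, because of the term $S=\emptyset$.

Suppose $|S|=d$. By Lemma C.3(2), at least $d$ sites have $|A_j(S)|=1$, and each of them contributes squared norm at most $2^{-s}$. Also $\sum_j|A_j(S)|=5d$. By Lemma C.4, the term of $S$ has squared norm at most $(2^{-s}(2q)^5)^d$. So the total squared norm of the terms with $|S|=d$ is at most
$$\binom Nd\big(2^{-s}(2q)^5\big)^d\le\Big(\frac{eN}d\,2^{-s}(2q)^5\Big)^d\le\big(2^{48-s}q^{17}\big)^d\le2^{-d}.\tag{C.4}$$

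**Equality of the averages.** Each coordinate of $\psi_z$ is a constant times a monomial in the label. The monomial has degree at most $s$ in each $g_j$. It has degree at most $5d$ in the signs, because $\phi_\emptyset(g,\sigma)=u_g$.

Each entry of $|\psi_z\rangle\langle\psi_z|^{\otimes k}$ therefore has degree at most $2ks=L/100$ in each $g_j$, and degree at most $10kd\le n/100$ in the signs. In both ensembles the vectors $g_1,\dots,g_n$ and $(\sigma_j)_j$ are independent. Lemma C.2(1) now gives (C.1).

**The projections.** Fix a clause $C=(E,a)$. For $S\not\ni C$ with $|S|<d$, and an assignment $\omega$ to $E$, define
$$\xi_S(\omega)=|S\rangle\otimes\bigotimes_{j\in E}\phi_{A_j(S)}(\omega_j)+|S\cup\{C\}\rangle\otimes\bigotimes_{j\in E}\phi_{A_j(S)+a}(\omega_j).$$
Adding $C$ to $S$ changes nothing on the sites outside $E$. So for every label $z$,
$$\Psi_z=\sum_{S\not\ni C,\ |S|<d}\xi_S(z|_E)\otimes\bigotimes_{j\notin E}\phi_{A_j(S)}(z_j)\;+\;R_z ,\tag{C.5}$$
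where $R_z$ collects the terms with $S\not\ni C$ and $|S|=d$. By (C.4), $\|R_z\|^2\le2^{-d}$.

Let $\Lambda_{C,\omega}$ be the projection onto the span of

- the vectors $\xi_S(\omega)\otimes\theta$, where $S\not\ni C$, $|S|<d$, and $\theta$ is any vector on the sites outside $E$;
- the vectors $|S\rangle\otimes\theta$, where $S\not\ni C$, $|S|=d$, and $\theta$ is any vector on all the sites.

If $(C,\omega)\in x_z$, then $\omega=z|_E$, and (C.5) gives $\Lambda_{C,\omega}\psi_z=\psi_z$. So for $z\in Z_1$, $\psi_z$ is a yes-state at noise $0$.

If $(C,\omega)\in y_{z'}$, then (C.3) and (C.2) give
$$\langle\xi_S(\omega)|\xi_S(z'|_E)\rangle=\prod_{j\in E}h_{A_j(S)}(a)+\prod_{j\in E}h_{A_j(S)+a}(a)=\big(1+(-1)^5\big)\prod_{j\in E}h_{A_j(S)}(a)=0 .$$
Vectors belonging to different sets $S\not\ni C$ are orthogonal in the first register. Hence $\Lambda_{C,\omega}\Psi_{z'}=R_{z'}$. Since $\|\Psi_{z'}\|\ge1$, the state $\psi_{z'}$ is a no-state at noise $2^{-d}$. ∎

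## D The trace-norm characterization

### D.1 Proof of Theorem 5

Let $P,R$ be matrices with the same number of rows, and put $\rho=PP^\dagger$ and $\sigma=RR^\dagger$. Then
$$\min_{0\preceq M\preceq I}\big(\operatorname{Tr}[(I-M)\rho]+\operatorname{Tr}[M\sigma]\big)=\tfrac12\big(\operatorname{Tr}\rho+\operatorname{Tr}\sigma-\|\rho-\sigma\|_1\big)\le\|P^\dagger R\|_1,\tag{D.1}$$
and the minimum is attained by a projection. Indeed, the Powers–Størmer inequality $\|\rho-\sigma\|_1\ge\|\sqrt\rho-\sqrt\sigma\|_2^2$ [PS70] bounds the middle term by $\operatorname{Tr}[\sqrt\rho\sqrt\sigma]$. Polar decomposition gives $\|\sqrt\rho\sqrt\sigma\|_1=\|P^\dagger R\|_1$.

**Existence of a test.** Fix the projections and the noise $\varepsilon$. By the minimax theorem, the optimal worst-case error is the largest value of the left side of (D.1) over finite sums
$$\rho=\sum_ap_a\rho_a,\qquad\sigma=\sum_bq_b\sigma_b .$$
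Here the $\rho_a$ are yes-states, the $\sigma_b$ are no-states, and all the weights together form a probability distribution.

Let $P$ be the block row with blocks $\sqrt{p_a\rho_a}$, and label the columns of block $a$ by a 1-set certifying $\rho_a$. Define $R$ in the same way from the no-states. Let $P_i$ and $R_i$ consist of the columns whose labels contain $i$. For $\Gamma=P^\dagger R$ we have $\Gamma_i=P_i^\dagger R_i$, and so
$$\|\Gamma_i\|_1\le\|(I-\Lambda_i)P_i\|_2\|R_i\|_2+\|P_i\|_2\|\Lambda_iR_i\|_2\le2\sqrt\varepsilon\,\|P_i\|_2\|R_i\|_2\le\sqrt\varepsilon .$$
The last step uses $\|P_i\|_2^2+\|R_i\|_2^2\le1$. By (D.1), the error is at most $\|\Gamma\|_1\le m\mu(f)\sqrt\varepsilon$. This proves the lower bound on $\varepsilon_1(f)$.

**Hard instances.** Take any labelled $\Gamma$ with $\|\Gamma\|_1=1$, and put $\delta=\sum_i\|\Gamma_i\|_1$. Let $\Gamma=V_1\Sigma V_2^\dagger$ be a compact singular value decomposition, and put $P=\Sigma^{1/2}V_1^\dagger$ and $R=\Sigma^{1/2}V_2^\dagger$. Then $P^\dagger R=\Gamma$ and $PP^\dagger=RR^\dagger=\Sigma$.

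Normalize the nonzero columns of $P$ and weight them by their squared norms. They form an ensemble of pure states with 1-sets. The columns of $R$ likewise form an ensemble with 0-sets, and both ensembles have average $\Sigma$.

Let $\Lambda_i$ be a projection attaining the minimum in (D.1) for the pair $(P_i,R_i)$. The expected defects then sum to at most
$$\sum_i\big(\|(I-\Lambda_i)P_i\|_2^2+\|\Lambda_iR_i\|_2^2\big)\le\sum_i\|\Gamma_i\|_1=\delta .$$
Apply Lemma B.1 with $k=1$, and let $\delta$ tend to $1/\mu(f)$. ∎

### D.2 Directed connectivity and monotone circuits

Let $\mathcal G$ be a directed acyclic graph with $n\ge3$ vertices and one sink, and put $\lambda=(2n^2+1)^2$. An *atom* is a pair $(v,a)$ of a vertex and a number $a\in[\lambda]$.

The function $f_{\mathcal G}$ has two kinds of variables. A *rule* at $v$ specifies one atom at each predecessor of $v$ as premises, and one atom at $v$ as conclusion. A *goal* specifies an atom at the sink. We set $f_{\mathcal G}=1$ if the rules that are on derive the atom of a goal that is on.

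In the *reversible pebble game*, a pebble may be placed on or removed from a vertex whenever all its predecessors carry pebbles.

**Lemma D.1.** *Suppose the sink cannot be pebbled from the empty configuration using at most $d$ pebbles at a time. Then $\mu(f_{\mathcal G})\ge n^d/(2m)$, where $m$ is the number of variables.*

*Proof.* Index the rows by choices of one atom at each vertex. The label of a row consists of the rules and the goal that use only the chosen atoms, and this is a 1-set.

Index the columns by colourings of all atoms with $0$ and $1$. The label of a column consists of the goals of colour $1$, and the rules whose premises all have colour $1$ and whose conclusion has colour $0$. With these variables off, only atoms of colour $1$ can be derived, so the label is a 0-set.

Let $B$ be the $\lambda\times2^\lambda$ matrix with $B(a,\chi)=[\chi_a=0]$, and let $J$ be the all-ones matrix of the same shape. The rows of $2B-J$ are orthogonal sign vectors, so $\|2B-J\|_1=\sqrt\lambda\,\|J\|_1$. Hence $\|B\|_1\ge n^2\|J\|_1$.

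Let $\mathcal R$ be the set of pebble configurations reachable with at most $d$ pebbles. Define
$$\Gamma^U=\|B\|_1^{-n}\bigotimes_{v\in U}J\otimes\bigotimes_{v\notin U}B,\qquad\Gamma=\sum_{U\in\mathcal R}(-1)^{|U|}\Gamma^U .$$
Then $\|\Gamma^\emptyset\|_1=1$ and $\|\Gamma^U\|_1\le n^{-2|U|}$. Therefore $\|\Gamma\|_1\ge2-(1+n^{-2})^n\ge1/2$.

On the submatrix of a goal, the factor $B$ at the sink is $0$. No $U\in\mathcal R$ contains the sink, so this submatrix of $\Gamma$ vanishes.

On the submatrix of a rule at $v$, the factor $B$ is $0$ at each predecessor and $1$ at $v$. Only configurations containing all predecessors survive. Among these, $U$ and $U\triangle\{v\}$ cancel when both lie in $\mathcal R$. A surviving $U\in\mathcal R$ can lack its partner only if $|U|=d$. So $\|\Gamma_i\|_1\le\binom nd n^{-2d}\le n^{-d}$. ∎

**Corollary D.2.** *Directed $st$-connectivity on $N$ vertices has $\varepsilon_1=N^{-\Theta(\log N)}$ and $Q_1=N^{\Theta(\log N)}$. There are also explicit functions with monotone circuits of size $O(m)$ for which $\varepsilon_1\le2^{-m^{\Omega(1)}}$ and $Q_1\ge2^{m^{\Omega(1)}}$.*

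*Proof.* On a path with $n=2^d$ vertices, $d$ reversible pebbles cannot reach the last vertex [LV96]. In this case $f_{\mathcal G}$ is $st$-connectivity in a layered graph with $n\lambda+2=O(n^5)$ vertices. It becomes an instance of general directed connectivity by giving all other edges the projection $0$. Lemma D.1 and Theorem 5 give the impossibility results. The matching tests come from Theorem 2 and the repeated-squaring formula of size $N^{O(\log N)}$.

A pyramid with $h$ rows has $n=h(h+1)/2$ vertices and in-degree at most two. It needs at least $h$ pebbles even when removal is unrestricted [Coo74]. Here $m=\operatorname{poly}(h)$, and evaluating the atoms in topological order gives a monotone circuit of size $O(m)$. Apply Lemma D.1 with $d=h-1$, and then Theorem 5. ∎

## E Application: estimating min–max formulas

Assume that each $E_i$ is implemented by a projection on the system and a fresh ancilla, and that we have the reflection oracle for these projections. With $p_i=\operatorname{Tr}[\rho E_i]$, define
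$$\operatorname{val}_f(p)=\max_{x\text{ a 1-set}}\ \min_{i\in x}p_i .$$
For a formula, this replaces AND by $\min$ and OR by $\max$. For a threshold function, it is an order statistic of the $p_i$.

**Corollary E.1.** *Suppose $f$ has a monotone span program of witness size $W$. Then $\operatorname{val}_f(p)$ can be estimated to accuracy $\eta\in(0,1)$, with probability at least $2/3$, using $O(\eta^{-2}\log2W)$ copies and $O(\eta^{-2}W\log2W)$ queries.*

*Proof.* Maintain an interval, initially $[0,1]$, with midpoint $\theta$ and length $\delta$. Take $r$ fresh copies, and let $\Lambda_i$ project onto the event that $E_i$ accepts at least $\theta r$ of them. A query to these projections costs $O(r)$ original queries.

If $\operatorname{val}_f(p)\ge\theta+\delta/4$, Hoeffding's inequality shows that the $r$ copies form a yes-state at noise $e^{-r\delta^2/8}$. If $\operatorname{val}_f(p)\le\theta-\delta/4$, then $\{i:p_i\le\theta-\delta/4\}$ is a 0-set, and the copies form a no-state at the same noise.

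Run Algorithm 1. Discard the lowest quarter of the interval if it accepts, and the highest quarter otherwise. Stop when the length is at most $\eta$. The true value is discarded only if the test errs in one of the two cases above.

Number the rounds backwards, $j=1,2,\dots$, so that $\delta_j>\eta(4/3)^{j-1}$. In round $j$ use
$$T_j=\lceil40Wj^2\rceil,\qquad r_j=\lceil8\delta_j^{-2}\ln(4T_j^2)\rceil .$$
By Theorem A.2, the total error probability is at most $\sum_j1/(10j^2)<1/3$. Since $\delta_j^{-2}$ decays geometrically, $\sum_jr_j=O(\eta^{-2}\log2W)$ and $\sum_jr_jT_j=O(\eta^{-2}W\log2W)$. ∎

Corollary 6 follows from this and Lemma A.3.

## References

- [Aar18] S. Aaronson. Shadow tomography of quantum states. STOC 2018.
- [BB24] A. Bene Watts, J. Bostanci. Quantum event learning and gentle random measurements. arXiv:2210.09155.
- [BBBV97] C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. SIAM J. Comput., 1997.
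- [BBC+01] R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. J. ACM, 2001.
- [BCWW01] H. Buhrman, R. Cleve, J. Watrous, R. de Wolf. Quantum fingerprinting. Phys. Rev. Lett., 2001.
- [BGMT12] S. Benabbas, K. Georgiou, A. Magen, M. Tulsiani. SDP gaps from pairwise independence. Theory of Computing, 2012.
- [BKL+19] F. Brandão, A. Kalev, T. Li, C. Lin, K. Svore, X. Wu. Quantum SDP solvers: large speed-ups, optimality, and applications to quantum learning. ICALP 2019. arXiv:1710.02581.
- [BR12] A. Belovs, B. Reichardt. Span programs and quantum algorithms for st-connectivity and claw detection. ESA 2012.
- [BS04] H. Barnum, M. Saks. A lower bound on the quantum query complexity of read-once functions. JCSS, 2004.
- [Coo74] S. Cook. An observation on time-storage trade off. JCSS, 1974.
- [dRM+20] S. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere, M. Vinyals. Lifting with simple gadgets and applications to circuit and proof complexity. FOCS 2020.
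- [Gao15] J. Gao. Quantum union bounds for sequential projective measurements. Phys. Rev. A, 2015.
- [GPS+26] S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, J. Wright. Pretty good shadow tomography. arXiv:2610.06781.
- [GSLW19] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. arXiv:1806.01838.
- [GW05] G. Gutoski, J. Watrous. Quantum interactive proofs with competing provers. arXiv:cs/0412102.
- [HLM17] A. Harrow, C. Lin, A. Montanaro. Sequential measurements, disturbance and property testing. SODA 2017. arXiv:1607.03236.
- [Jef19] S. Jeffery. Span programs and quantum space complexity. arXiv:1908.04232.
- [JHL26] F. G. Jeronimo, Q. Huang, L. Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345.
- [KW93] M. Karchmer, A. Wigderson. On span programs. Structure in Complexity Theory, 1993.
- [Li26] D. Li. The one and the many: polynomial-time shadow tomography. arXiv:2612.32995.
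- [LMR+11] T. Lee, R. Mittal, B. Reichardt, R. Špalek, M. Szegedy. Quantum query complexity of state conversion. FOCS 2011.
- [LV96] M. Li, P. Vitányi. Reversibility and adiabatic computation: trading time and space for energy. Proc. R. Soc. A, 1996.
- [PR17] T. Pitassi, R. Robere. Strongly exponential lower bounds for monotone computation. STOC 2017.
- [PS70] R. Powers, E. Størmer. Free states of the canonical anticommutation relations. Commun. Math. Phys., 1970.
- [Raz90] A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. Combinatorica, 1990.
- [Rei09] B. Reichardt. Span programs and quantum query complexity. FOCS 2009.
- [RPRC16] R. Robere, T. Pitassi, B. Rossman, S. Cook. Exponential lower bounds for monotone span programs. FOCS 2016.
- [She11] A. Sherstov. The pattern matrix method. SIAM J. Comput., 2011.
- [vAG19] J. van Apeldoorn, A. Gilyén. Improvements in quantum SDP-solving with applications. ICALP 2019. arXiv:1804.05058.
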